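# Limits of Bounding Techniques for Computing Kemeny Rankings

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kemeny rule aggregates votes over $m$ candidates into a ranking with the fewest pairwise disagreements. Such rankings are commonly computed by branch and bound. We ask whether better bounds can make this search competitive with dynamic programming, which takes about $2^m$ steps.

We first consider searches that branch by ordering candidates and prune by a bound. When a fixed odd number of voters decide each pair by coin flips, the smallest such search has $(m!)^{1/2+o(1)}$ leaves with high probability, both with the standard linear programming bound and with the trivial bound. Our main result is that, unless NP = coNP, *every* polynomial-time bound leaves such searches with at least $(m!)^{1/2-\varepsilon}$ leaves on infinitely many elections with polynomially many votes.

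We then allow arbitrary polynomial-time branching and pruning rules, in trees of polynomial depth whose branches share no information. Under a nonuniform, nondeterministic form of the exponential time hypothesis, the complete tree still has $(m!)^{\Omega(1)}$ leaves in the worst case.

## Introduction

Committees, search engines and teams of software agents all need to merge several rankings of the same candidates into one. The *Kemeny rule* [19] chooses a ranking that contradicts the votes on as few pairs as possible. Finding such a ranking is NP-hard, even with three votes [20; 25].

The usual exact approach is search. Davenport and Kalagnanam [7] pruned their search with a bound based on edge-disjoint cycles in the majority graph. Conitzer, Davenport and Kalagnanam [6] gave a sequence of stronger bounds, ending with a linear program that was nearly tight in their experiments. The hope behind this work is that a good enough bound will keep the search small. There is a natural benchmark: enumeration examines $m!$ rankings, whereas dynamic programming over sets of candidates takes $2^m$ steps, up to polynomial factors [1; 2]. Can any efficiently computable bound bring the search down to $c^m$ leaves, for some constant $c$?

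Lower bounds for branch and bound usually concern a specific bound or relaxation. Early examples are due to Chvátal [5] for independent sets and to McDiarmid [21], who proved a superexponential bound for certain coloring algorithms. Recent work treats linear programming bounds under various branching rules [4; 8; 15]. A separate line of work studies arbitrary branching algorithms under complexity assumptions. It includes the results of Paturi and Pudlák [23] and Drucker [10] on satisfiability, and the separations from dynamic programming that Drucker, Nederlof and Santhanam [11] obtained for parameters such as pathwidth. To our knowledge, these results do not exclude a search of size $c^m$ for Kemeny rankings.

In this paper, we give negative answers at three levels of generality.

1. For searches that branch by ordering candidates, the linear programming bound needs $(m!)^{1/2+o(1)}$ leaves on the random instances of [6] with no consensus and a fixed odd number of voters. The trivial bound achieves the same exponent (Theorems 1 and 2).
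2. Unless NP = coNP, no polynomial-time bound gives such searches a worst-case exponent below $1/2$ (Theorem 3).
3. Under a stronger hypothesis, arbitrary polynomial-time branching and pruning rules still generate a tree of size $(m!)^{\Omega(1)}$, if the tree has polynomial depth, its branches share no information, and it is counted in full (Theorem 4). Under the same hypothesis, a randomized polynomial-time algorithm finds a Kemeny ranking with worst-case probability $(m!)^{-\Omega(1)}$ (Theorem 5).

The proof of the last statement also applies to finding optimal graph colorings. This conditionally answers the search version of a question of Paturi and Pudlák.

## Definitions

### The Kemeny problem

We write $a\succ b$ if a ranking puts $a$ before $b$. The *majority graph* has an edge $e=(a,b)$ if more votes prefer $a$ to $b$ than $b$ to $a$, and its weight $w_e$ is the difference. The *cost* of a ranking is the total weight of the edges that it reverses. A *Kemeny ranking* has the minimum cost, denoted by $\mathit{opt}$.

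### Search with a bound

A search node is a partial order $P$, which records the decisions made so far. A *bound* $B$ assigns to each election and each $P$ an integer $B(P)$ that is at most the cost of every ranking extending $P$. We assume that $B$ is exact on complete rankings. The *trivial bound* is the weight of the edges that $P$ already reverses. The *linear programming bound* is the value, rounded up, of the following program from [6].

**Linear Program 1**

minimize $\sum_{e} w_e x_e$ subject to $x\ge 0$ and

- for all distinct $a,b$: $x_{(a,b)}+x_{(b,a)}=1$;
- for all distinct $a,b,c$: $x_{(a,b)}+x_{(b,c)}+x_{(c,a)}\ge 1$;
- whenever $P$ puts $a$ before $b$: $x_{(a,b)}=0$.

A *$B$-cover* is a family of partial orders such that every ranking extends at least one of them, and each of them satisfies $B(P)\ge \mathit{opt}$.

Suppose that a search closes a node only when its bound reaches the cost of a known ranking. Then its leaves form a $B$-cover. This holds whether it branches on a pair, on the next candidate, or on any other ordering decisions, and even if it knows a Kemeny ranking from the start. Hence lower bounds on covers are lower bounds on its running time.

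### Loose items

We will use one counting argument twice. Divide the candidates into *fixed* candidates and $M$ disjoint sets called *items*. Each fixed candidate belongs permanently to one of $N$ *blocks*. An *assignment* $\beta$ gives a block to each item. With it we associate one ranking $\pi_\beta$ that lists the blocks in order and lists the candidates of each item consecutively.

Suppose that $\pi_\beta$ extends $P$. An item $v$ is *loose* if $P$ does not require any candidate in the same block, but outside $v$, to precede a candidate of $v$. We may move loose items earlier within their blocks, and interleave them with each other, as long as each keeps its internal order. The result still extends $P$, because in every pair that gets reversed, the later candidate belongs to a loose item and the earlier one lies in the same block outside that item.

The next lemma uses the idea behind Stanley's transfer map [26].

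**Lemma 1** *Let $\mathcal F$ be a set of assignments, and let $\mathcal P$ be a family of partial orders such that every ranking extends one of them. If $|\mathcal P|<|\mathcal F|/(2^M N^{\varepsilon M})$, then for some $\beta\in\mathcal F$ and $P\in\mathcal P$, the ranking $\pi_\beta$ extends $P$ and more than $\varepsilon M$ items are loose.*

**Proof:** It suffices to show that $\beta$ is determined by $P$, the set of loose items, and their blocks. Suppose that $\beta\ne\beta'$ share these data. Without loss of generality, some item has $\beta(v)>\beta'(v)$. Take the first such item in $\pi_\beta$.

This item is not loose, so $P$ requires some candidate $c\notin v$ in block $\beta(v)$ to precede a candidate of $v$. The candidate $c$ is fixed or belongs to an earlier item. Its block under $\beta'$ is therefore at least $\beta(v)>\beta'(v)$. Hence $\pi_{\beta'}$ does not extend $P$, a contradiction. ■

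## Search with the linear programming bound

We begin with the experimental model of [6] at consensus probability $1/2$. There is a fixed odd number $n$ of voters, and each decides each pair by an independent fair coin. As in [6], these preferences need not be transitive. Every pair of candidates has an edge of weight between $1$ and $n$.

**Theorem 1** *In this model, with probability $1-o(1)$, every cover for the linear programming bound has at least $(m!)^{1/2-o(1)}$ members.*

**Proof:** Let $W$ be the total weight and $D=\sqrt{nm^3\ln m}$. By Hoeffding's inequality, the cost of a given ranking differs from $W/2$ by more than $D$ with probability at most $2m^{-4m}$. As in Erdős and Moon [13], a union bound lets us assume that all costs lie within $D$ of $W/2$.

Let each candidate be an item, and put $\varepsilon=1/\ln m$ and
$$N=\lfloor \varepsilon^2m^2/(72D)\rfloor=m^{1/2-o(1)}.$$
Let $\mathcal F$ contain all $N^m$ assignments. We have $N^{\varepsilon m}\le e^m$. So if a cover has fewer than $(N/2e)^m$ members, Lemma 1 gives a member $P$ and an assignment with more than $\varepsilon m$ loose candidates.

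Call the loose candidates of a block a *group*. By convexity, at least $\varepsilon^2m^2/(4N)$ pairs lie inside groups when $m$ is large. Move each group to the front of its block to obtain $\pi$, and then reverse each group to obtain $\pi'$. Both rankings extend $P$.

Inside each group, set $x_e=1/3$ on majority edges and $2/3$ on their reversals. Set all other variables as in $\pi$. A triple inside a group satisfies its constraints, because each of its variables is at least $1/3$. If $a,b$ lie in a group and $c$ lies outside it, then $x_{(b,c)}+x_{(c,a)}=1$. All other triples are ordered as in $\pi$. So $x$ is feasible.

Its value is the mean cost of $\pi$ and $\pi'$, minus one sixth of the weight inside groups. This is at most
$$W/2+D-\frac{\varepsilon^2m^2}{24N}\le W/2-2D\le \mathit{opt}-1,$$
which contradicts the definition of a cover. ■

The exponent $1/2$ is correct, and no cycles are needed to attain it. We show this by resampling, in the style of perturbation arguments for spin glasses [3]. We use Talagrand's minoration for random signs [27]: if $k$ vectors with entries $\pm1$ have pairwise Hamming distance at least $d$, then the expected maximum of their inner products with a uniform sign vector is $\Omega(\min\{\sqrt{d\ln k},\,d\})$.

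**Theorem 2** *In the same model, with probability $1-o(1)$, the trivial bound has a cover with at most $(m!)^{1/2+o(1)}$ members.*

**Proof:** The *score* $W-2\,\mathrm{cost}(\pi)$ is the inner product of the $n\binom m2$ coin flips with a sign vector determined by $\pi$. Let $A$ be the expected maximum score. The union bound above gives $A=O(m^{3/2}\sqrt{\ln m})$. The bounded differences inequality gives the following fact.

(∗) A function of at most $n\binom m2$ independent variables, each affecting it by at most 2, is within $m\ln m$ of its mean except with probability $e^{-\Omega(\ln^2m)}$.

Fix an integer $1\le b\le\sqrt m$. Call a ranking *good* if its cost is at most $\mathit{opt}+nmb$, and let $\Delta=bm^{3/2}\ln^4m$. We claim that, except with probability $e^{-\Omega(\ln^2m)}$, there are no $2^m$ good rankings of which every two disagree on at least $\Delta$ pairs.

Fix an outcome that has such a family and whose maximum score is within $m\ln m$ of $A$. Select each coin independently with probability $\rho=b/\sqrt m$, and flip the selected coins again. Each of the following holds with probability $1-o(1)$.

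- For at least half of the family, the unselected coins contribute at least $A-O(mb\ln m)$ to the score. Their expected contribution is $1-\rho$ times the old score, so this follows from (∗) and Markov's inequality.
- Every two members differ on at least $\rho\Delta/2=b^2m\ln^4m/2$ selected coins. By Chernoff's bound, this fails with probability at most $4^me^{-\rho\Delta/8}$.
- Given these two events, the new flips contribute $\Omega(mb\ln^2m)$ to the score of some ranking in that half. This follows from the minoration and (∗).

So the new maximum score exceeds $A+m\ln m$ with conditional probability $1-o(1)$. The new election has the original distribution, so (∗) proves the claim. We may assume its conclusion for all $b$. Then every good ranking is within $\Delta$ disagreements of one of at most $2^m$ *centers*.

Now consider a search whose nodes are ordered partitions of the candidates. It starts with one part, and branches over all ways of splitting every part into a first and a second half. It closes a node when the trivial bound reaches $\mathit{opt}$. It has $O(\log m)$ levels, and each node has at most $2^m$ children.

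At each level that has open nodes, all parts have sizes between $b$ and $2b$ for some $b\ge1$. If $b>\sqrt m$, the level has at most $m^{m/2}$ nodes. Otherwise, the undecided weight is at most $nmb$, so every extension of an open node is good.

The total displacement between two rankings is at most twice their number of disagreements [9]. Hence the vector of part indices of an open node is within $\ell_1$-distance $r=\lceil 2\Delta/b\rceil+m$ of the corresponding vector of a center. The number of open nodes on the level is therefore at most
$$2^m\cdot2^m\binom{r+m}{m}=\bigl(O(\sqrt m\ln^4m)\bigr)^m=(m!)^{1/2+o(1)}.$$
Summing their children over all levels proves the theorem. ■

## Search with arbitrary bounds

Theorem 1 exploits a weakness of one linear program, which cutting planes or semidefinite programming might repair. To handle all bounds at once, we construct elections in which a hard problem survives until almost everything has been decided. Gál et al. [14] studied a related phenomenon, in which hardness survives the disclosure of part of a solution.

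We first show how to build elections from intervals. A *floor plan* has $L$ consecutive *rooms*, separated by fixed candidates $y_1,\dots,y_{L-1}$ called *walls*. Room $j$ may contain a further fixed candidate $z_j$, its *post*. Each of $M$ items $v$ consists of two candidates $l_v,r_v$. The plan specifies integers $c(v,j)$ and $J(u,v)=J(v,u)$.

A ranking is *proper* if:

- the walls and posts appear in their prescribed order;
- every item has $l_v\succ r_v$, with both candidates in one room;
- if that room has a post, the post lies between $l_v$ and $r_v$.

The *value* of a proper ranking is the sum of $c(v,j)$ over all items $v$ and their rooms $j$, plus the sum of $J(u,v)$ over all pairs of items whose intervals overlap. Items that share a room with a post always overlap.

**Lemma 2** *From a floor plan with entries given in unary, we can compute in polynomial time an election on its candidates and a number $c_0$ such that every Kemeny ranking is proper, and every proper ranking costs $c_0$ plus twice its value.*

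**Proof:** Using brackets for indicators, put
$$\mathrm{at}(v,j)=[y_{j-1}\succ l_v]-[y_j\succ l_v],$$
$$\mathrm{in}(v,a)=[l_v\succ a]-[r_v\succ a],$$
$$\mathrm{ov}(u,v)=[l_u\succ r_v]+[l_v\succ r_u]-1,$$
where $[y_0\succ l_v]=1$ and $[y_L\succ l_v]=0$. Define
$$F_0=\sum_{v,j}c(v,j)\,\mathrm{at}(v,j)+\sum_{\{u,v\}}J(u,v)\,\mathrm{ov}(u,v),$$
$$F_1=\sum_v\Bigl(2\sum_j\mathrm{in}(v,y_j)+\sum_{j\text{ with a post}}\bigl(\mathrm{at}(v,j)-\mathrm{in}(v,z_j)\bigr)\Bigr).$$
Let $F_2$ count the items with $r_v\succ l_v$, plus the reversed pairs of fixed candidates that are consecutive in the prescribed order.

Suppose that $F_2=0$. Then at, in and ov indicate the room of $l_v$, containment, and overlap. An item whose interval contains $k$ walls contains at most $k$ posts outside the room of $l_v$, so it contributes at least $k$ to $F_1$. If $k=0$, it contributes 1 if it misses the post of its room, and 0 otherwise. Hence $F_1\ge0$, with equality exactly for proper rankings. For these, $F_0$ is the value.

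For all rankings, $|F_0|\le D_0=\sum|c|+\sum|J|$ and $|F_1|\le4ML$. Therefore
$$F=F_0+(2D_0+1)\bigl(F_1+(4ML+1)F_2\bigr)$$
is at most $D_0$ on proper rankings and exceeds $D_0$ on all others.

Using $[a\succ b]=1-[b\succ a]$, write $F$ as a constant plus a sum of polynomially many indicators, with repetition. Following McGarvey [22], add two votes for each term $[a\succ b]$. The first is $b,a$ followed by the other candidates. The second is the other candidates in reverse, followed by $b,a$. These votes change only the margin between $a$ and $b$, and they add $2[a\succ b]$ to the cost, up to a constant. ■

A search can afford to settle any small set of items completely, so the hard problem must be present in every large set. We use a construction of Dudek and Rödl [12].

**Lemma 3** *Fix $0<\varepsilon<1$. For all large $h$, every $K\ge3$, and every $h$-vertex graph $G$ without a $K$-clique, there is a graph $H$ without a $K$-clique on $s=\Theta(h^6)$ vertices in which every set of at least $\varepsilon s$ vertices contains a copy of $G$.*

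**Proof:** Choose a prime $q\in[h^2,2h^2]$ and a generalized quadrangle of order $q$ [24]. It has $s=(q+1)(q^2+1)$ points and $s$ lines. Each line has $q+1$ points, each point is on $q+1$ lines, two points share at most one line, and any set of pairwise collinear points lies on one line.

Independently for each line, map each of its points to a uniformly random vertex of $G$. Join two points of the line if their images are adjacent. A clique in the resulting graph $H$ lies on one line, so it gives a clique of the same size in $G$.

Let $X$ be a set of at least $\varepsilon s$ points. Counting incidences, at least $\varepsilon s/2$ lines contain at least $\varepsilon q/2$ points of $X$ each. On such a line, these points miss some vertex of $G$ with probability at most $he^{-\varepsilon h/2}$. So $X$ contains no copy of $G$ with probability at most $(he^{-\varepsilon h/2})^{\varepsilon s/2}<2^{-s}$. A union bound over $X$ finishes the proof. ■

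We can now prove the main result.

**Theorem 3** *Suppose that NP ≠ coNP. For every polynomial-time bound $B$ and every $\varepsilon>0$, there are elections with arbitrarily many candidates $m$ and $m^{O(1)}$ votes for which every $B$-cover has at least $(m!)^{1/2-\varepsilon}$ members.*

**Proof:** We may assume $\varepsilon<1/2$. Suppose that the conclusion fails. We give polynomial-size certificates that a graph $G$ on $h$ vertices has no $K$-clique, where $3\le K\le h$ and $h$ is large. This implies NP = coNP.

*The election.* Let $H$ be a graph on $s=\Theta(h^6)$ vertices, which we call *types*. Put $r=\lceil4/\varepsilon\rceil$ and $N=s^r$. Create $sN$ items of each type, so that $M=s^2N$. There are $N$ blocks. Each consists of a *meeting room* with a post, followed by one *home* without a post for each type. A wall belongs to the block of the room before it. With $R=M^2$, set:

- $c(v,j)=0$ in homes of the type of $v$, $c(v,j)=K-2$ in meeting rooms, and $c(v,j)=R$ elsewhere;
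- $J(u,v)=-2$ if the types of $u$ and $v$ are adjacent in $H$, and $J(u,v)=R$ otherwise, including when they are equal.

Lemma 2 gives an election with $m=2M+N(s+2)-1=(2+o(1))M$ candidates and polynomially many votes.

Let $\mathcal F$ consist of the assignments that give each block exactly $s$ items of each type. Then
$$|\mathcal F|=\bigl((sN)!/(s!)^N\bigr)^s\ge(N/e)^M.$$
For $\beta\in\mathcal F$, let $\pi_\beta$ put each item in its home in block $\beta(v)$, one item after another in a fixed order. All these rankings are proper and have value 0.

*The certificate.* A certificate consists of $H$, a partial order $P$, an assignment $\beta\in\mathcal F$, and an item for each vertex of $G$. The verifier builds the election and checks that:

1. $\pi_\beta$ extends $P$;
2. the listed items are distinct, loose, and in one block;
3. adjacent vertices of $G$ have items whose types are adjacent in $H$;
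4. $B(P)\ge c_0$.

*Soundness.* Suppose that checks 1–3 pass and $G$ has a $K$-clique. Move the corresponding $K$ items into the meeting room of their block. They are loose, so the new ranking extends $P$. Its value is $K(K-2)-2\binom K2=-K$, and so $B(P)<c_0$. Thus check 4 fails, whatever $H$ is.

*Completeness.* Suppose that $G$ has no $K$-clique, and take $H$ from Lemma 3. A proper ranking that incurs a term $R$ has positive value. In any other proper ranking, the homes contribute 0. A meeting room holds $k\le K-1$ items, since their types form a clique, and it contributes $k(K-1-k)\ge0$. Hence $\mathit{opt}=c_0$.

By assumption, there is a $B$-cover with fewer than $(m!)^{1/2-\varepsilon}$ members. Since $N=M^{r/(r+2)}\ge M^{1-\varepsilon/2}$, we have
$$\frac{|\mathcal F|}{2^MN^{\varepsilon M}}\ge\Bigl(\frac{N^{1-\varepsilon}}{2e}\Bigr)^M\ge m^{(1/2-3\varepsilon/4-o(1))m}>(m!)^{1/2-\varepsilon}.$$
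Lemma 1 gives a member $P$ and an assignment with more than $\varepsilon M$ loose items. Some block has more than $\varepsilon s^2$ loose items, and these have more than $\varepsilon s$ different types. By Lemma 3, those types contain a copy of $G$. This yields a certificate. ■

The verifier only needs to confirm that $B(P)\ge c_0$. So the theorem also applies to bounds that are expensive to find but have polynomial-size, efficiently checkable derivations. An example is a linear program strengthened by polynomially many Gomory cuts of polynomial encoding length, chosen in the best possible way.

## Search with arbitrary branching rules

So far, nodes have been partial orders and all pruning has come from a bound. One could also branch on other properties, simplify the instance, or discard nodes by dominance and symmetry. To capture this, define a *search procedure* to be a nondeterministic polynomial-time machine, possibly with polynomial advice, that receives an election and its optimal cost. Each computation path gives up or outputs a ranking, and at least one path must output a Kemeny ranking.

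The paths are the leaves of a search tree of polynomial depth whose branches share no information. In this section we count the complete tree, as is customary for branching algorithms. We do not bound the time until the first optimal leaf is reached.

For given $K$ and $h$, an *instance* is a $K$-partite graph with $h$ vertices per part. It is *positive* if it has a $K$-clique, and *negative* otherwise.

**Clique Hypothesis** *For every $d$ there is a $K\ge2$ such that, for infinitely many $h$, no nondeterministic circuit of size $h^d$ accepts exactly the negative instances.*

This follows from the nonuniform nondeterministic exponential time hypothesis, which says that for some $\gamma>0$, unsatisfiability of 3-CNF formulas on $\nu$ variables has no nondeterministic circuits of size $O(2^{\gamma\nu})$. Indeed, sparsification [18] turns a formula into a disjunction of at most $2^{\gamma\nu/3}$ formulas with at most $C\nu$ clauses each, where $C$ depends on $\gamma$. Split the clauses of each formula into $K$ groups, and join consistent satisfying assignments of different groups. After padding, this gives an instance with $h=8^{\lceil C\nu/K\rceil}$. If the Clique Hypothesis failed for some $d$, then a large $K$ would give circuits of size $O(2^{\gamma\nu})$.

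Our plan is to show that a search procedure cannot break ties among optimal rankings. The starting idea is due to Hemaspaandra, Naik, Ogihara and Selman [17], who showed that nondeterministically selecting a unique satisfying assignment would collapse the polynomial hierarchy. We need an election that makes linearly many choices, each among polynomially many instances. We obtain it by letting the instances share their candidates.

**Lemma 4** *Fix $K\ge2$, let $h$ be large, and put $t=h^{13}$. Each $t\times h$ array $x=(x_{j,i})$ of instances can be mapped to an election with $m=(8K+2)t$ candidates and a target cost, with the following property. If every row contains a positive instance, then the target is the optimal cost, and every Kemeny ranking determines a selection $\sigma\in\{1,\dots,h\}^t$ with every $x_{j,\sigma_j}$ positive. Both maps have circuits of size $m^{O(1)}$, with an exponent independent of $K$.*

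**Proof:** Create $K$ *classes* of $4t$ items each. We first decide, independently of $x$, which items may stand for which vertices. Start with $2t$ rows. In each row, for each of the $h^2$ vertices in the $k$th parts of its instances, draw $h$ items independently and uniformly from class $k$. These items *represent* that vertex in that row. Each row makes $\ell=Kh^3$ draws.

Discard a row if it draws an item twice or shares two items with another row. The expected number of discarded rows is at most
$$\frac{2t\,\ell^2}{4t}+\frac{(2t)^2\ell^4}{(4t)^2}=o(t).$$

Next, fix a class $k$, a set of $r\le2t$ rows, one vertex of a $k$th part in each of them, and a set of $r$ items of class $k$. All representatives of these vertices fall in that set with probability at most $2^{-rh}$. The sum over all choices is at most
$$K\sum_{r\ge1}\bigl(2t\cdot h^2\cdot4t\cdot2^{-h}\bigr)^r=o(1).$$
So we can fix an outcome in which none of these events occurs, and keep $t$ undiscarded rows. By Hall's theorem, any choice of one $K$-clique per row can be represented by distinct items.

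The floor plan has one room with a post for each row, and one spare room without a post. Put $R=4Kt+1$. In the room of row $j$, set $c(v,j)=-1$ if $v$ represents a vertex in that row, and $c(v,j)=R$ otherwise. The spare room costs 0. Set $J(u,v)=0$ if $u$ and $v$ represent adjacent vertices of one instance in some row, and $J(u,v)=R$ otherwise. Apply Lemma 2.

A proper ranking that incurs a term $R$ has positive value. In any other proper ranking, the items in the room of row $j$ represent a clique in one instance of that row, because two items appear together in at most one row. So the value is at least $-Kt$, and equality exhibits a $K$-clique in every row. Conversely, given such cliques, we attain $-Kt$ by placing distinct representatives in the rooms and laying out the other items disjointly in the spare room. The target is $c_0-2Kt$. ■

The other ingredient says that, for suitable distributions, negative instances cannot produce noticeably more outputs than positive ones. Minimax arguments and approximate counting are also combined in Drucker's work [10].

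**Lemma 5** *There is an absolute constant $C$ such that the following holds. Let $S\ge2$ be at least the bit length of an instance, and let $0<\eta<1$. Suppose that no nondeterministic circuit of size $(S/\eta)^C$ accepts exactly the negative instances. Then there are distributions $\mu_+$ on positive instances and $\mu_-$ on negative instances such that*
$$\mathbb E_{x\sim\mu_-}\ln(1+|X(x)|)\le\mathbb E_{x\sim\mu_+}\ln(1+|X(x)|)+\eta$$
*whenever the relation $\sigma\in X(x)$ has a nondeterministic circuit of size $S$.*

**Proof:** Put $\theta=\eta/(S+1)$ and $g(x)=\ln(1+|X(x)|)$, which lies in $[0,S]$. We use the set lower bound protocol of Goldwasser and Sipser [16], with its random bits fixed nonuniformly. For every $u\in[0,S]$, it gives a nondeterministic circuit of size at most $S'=(S/\theta)^{O(1)}$ that accepts when $g(x)\ge u+\theta$ and rejects when $g(x)\le u$.

Consider the following zero-sum game. One player chooses a negative instance $x_-$ and a positive instance $x_+$. The other chooses a nondeterministic circuit $T$ of size at most $S'$ and receives $T(x_-)-T(x_+)$.

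Suppose that the value exceeds $\theta$. Then, under some distribution on circuits, the acceptance probability of every negative instance exceeds that of every positive instance by more than $\theta$. By Hoeffding's inequality, some sample of $O(S/\theta^2)$ circuits preserves a gap for all instances. Guessing accepting computations for sufficiently many of them recognizes the negative instances. For large $C$, this contradicts the assumption.

So the first player has a mixed strategy that holds every circuit to at most $\theta$. Let $\mu_-$ and $\mu_+$ be its marginals. For every $u\in[0,S]$,
$$\Pr_{\mu_-}[g\ge u+\theta]\le\Pr_{\mu_+}[g>u]+\theta.$$
Integrating over $u$ gives $\mathbb E_{\mu_-}g-\theta\le\mathbb E_{\mu_+}g+S\theta$. ■

**Theorem 4** *Assume the Clique Hypothesis. For every search procedure, there are $\delta>0$ and elections with arbitrarily many candidates $m$ and $m^{O(1)}$ votes on which the procedure outputs at least $(m!)^\delta$ different Kemeny rankings. In particular, its tree has at least that many leaves.*

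**Proof:** Run the procedure on the election and target from Lemma 4. Let $X(x)$ be the set of selections given by the rankings of target cost that it outputs. If every row has a positive instance, then $X(x)$ is nonempty. Let $X_{j,i}(x)$ consist of those $\sigma\in X(x)$ with $\sigma_j\ne i$.

For fixed $K$ and large $h$, membership in $X_{j,i}(x)$ has nondeterministic circuits of size $S=h^{d_0}$, where $d_0$ depends only on the procedure. Put $\eta=1/(4h)$. By the hypothesis, we can choose $K$ so that Lemma 5 applies for infinitely many $h$.

Let $Y$ be a set of array positions that meets every row. Draw the entries of $x$ independently, from $\mu_+$ on $Y$ and from $\mu_-$ elsewhere, and put
$$f(Y)=\mathbb E\ln(1+|X(x)|).$$

Suppose that $Y$ has $q\ge2$ positions in row $j$. Every selection uses exactly one of them. So, with $Z=|X(x)|\ge1$, the average of $|X_{j,i}(x)|$ over these positions is $Z-Z/q$. By concavity, the average of $\ln(1+|X_{j,i}(x)|)$ is at most
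$$\ln(1+Z-Z/q)\le\ln(1+Z)-\frac1{2q}.$$
Hence some $(j,i)\in Y$ satisfies $\mathbb E\ln(1+|X_{j,i}(x)|)\le f(Y)-1/(2q)$.

Now draw $x_{j,i}$ from $\mu_-$ instead. Applying Lemma 5 for each setting of the other entries shows that this expectation rises by at most $\eta$. But a negative instance is never selected, so now $X_{j,i}(x)=X(x)$. Therefore
$$f\bigl(Y\setminus\{(j,i)\}\bigr)\le f(Y)-\frac1{2q}+\eta\le f(Y)-\frac1{4q}.$$

Start with all positions in $Y$, and repeat this step until each row has just one. Since $f\ge0$ at the end, its initial value is at least
$$t\sum_{q=2}^h\frac1{4q}\ge\frac t4(\ln h-1).$$
So some array has $|X(x)|\ge(h/e)^{t/4}-1$. Different selections come from different Kemeny rankings. As $m=(8K+2)t$ and $t=h^{13}$, we may take $\delta=1/(60(8K+2))$. ■

This also limits randomized heuristics, such as polynomial-time local search from a random starting point.

**Theorem 5** *Assume the Clique Hypothesis. For every randomized polynomial-time algorithm, there are $\delta>0$ and elections with arbitrarily many candidates $m$ and $m^{O(1)}$ votes on which it outputs a Kemeny ranking with probability at most $(m!)^{-\delta}$.*

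**Proof:** Let the algorithm guess a ranking blindly half of the time. This at most halves its success probability and makes that probability positive. Let $p$ be the minimum success probability over elections with $m$ candidates and bit length $I$.

Generate $\lceil2/p\rceil$ pairwise independent random strings from a seed of polynomial length. By Chebyshev's inequality, one of them succeeds on a given election with probability at least $1/2$. Hence some list of $I+1$ seeds works for all these elections. With this list as advice, guessing a seed and an index is a search procedure with $O(I/p)$ leaves. Theorem 4 now gives the result, after decreasing $\delta$. ■

Theorems 4 and 5 use elections only through Lemma 4, which has a direct analogue for graph coloring. Join two items when $J(u,v)=R$. Add a clique with one vertex for each row and $3t$ spare vertices for each class. Join each item to this whole clique, except for the rows in which it represents a vertex and the spare vertices of its own class.

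If every row has a positive instance, the graph can be colored using only the colors of the added clique. Each class is itself a clique of $4t$ items with $4t$ available colors, so every such coloring exhibits a $K$-clique in every row. Thus, under the Clique Hypothesis, there is no constant $c$ for which a randomized polynomial-time algorithm outputs an optimal coloring of every $m$-vertex graph with probability at least $c^{-m}$. This answers the question of Paturi and Pudlák [23] for algorithms that must produce the coloring.

## Conclusions

Stronger bounds have greatly improved the computation of Kemeny rankings in experiments. We studied how far this approach can go. For searches that branch by ordering candidates, the linear programming bound and the trivial bound both need $(m!)^{1/2+o(1)}$ leaves on the random instances that we considered. Unless NP = coNP, no polynomial-time bound achieves a smaller exponent in the worst case. Under the Clique Hypothesis, the complete tree has size $(m!)^{\Omega(1)}$ even with arbitrary polynomial-time rules, with an exponent that may depend on the procedure.

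These results do not apply to algorithms that reuse the solutions of subproblems. Dynamic programming does this, and so does the divide-and-conquer algorithm that takes about $4^m$ steps in polynomial space [2]. Theorem 3 shows that better polynomial-time bounds cannot replace such reuse unless NP = coNP.

We have not determined the best worst-case exponent for a polynomial-time bound, which under the same assumption lies between $1/2$ and $1$. Our worst-case elections also use polynomially many votes, and it would be interesting to know how few suffice.
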